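\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\at}{\widetilde{a}}
\newcommand{\bt}{\widetilde{b}}
\newcommand{\rt}{\widetilde{r}}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\sg}{\widetilde{\sigma}}
\newcommand{\xls}{\widetilde{x}_{\rm LS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\newcommand{\lead}[2]{\medskip\noindent(\emph{#1}) \textbf{#2}}

\title{How Far Do the Kaczmarz Iterates Stray?\\ Dimension-Free Concentration for Every Inconsistent System}
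\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized Kaczmarz (RK) algorithm does not converge on an inconsistent linear system. The standard guarantee bounds its root mean square error by a horizon equal to a residual norm divided by the smallest singular value. This paper shows that the iterates concentrate near a sphere. Let $\gamma$ be the largest distance from the least squares solution to the hyperplanes of the system. After a transient, the distance from the iterate to any reference point is within $t\gamma$ of a deterministic radius, except with probability $12e^{-t/6}$. The constants do not depend on the dimension, the number of equations, or the condition number. The reason is that the limit law of RK satisfies a Poincar\'e inequality for convex functions with constant $16\gamma^2$, which is optimal up to a factor of at most four. The radius never exceeds the standard horizon and can be smaller by an arbitrary factor, and we find its exact worst case for every spectrum. A system of three equations shows that the tails are in general no lighter than exponential, and that limit points can lie far outside the standard horizon.
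\end{abstract}

\noindent\textbf{AMS subject classes.} 15A06, 60E15, 60G42, 60J05, 65F10, 68W20

\section{Introduction}

Row-action methods solve a linear system $Ax=b$, with $A\in\R^{m\times n}$, by reading one equation at a time. This makes them attractive when the matrix is too large to factor or to store. The oldest of them, due to Kaczmarz \cite{Kaczmarz}, projects the current point onto the hyperplane of each equation in turn. The randomized Kaczmarz (RK) algorithm draws the equations independently instead, with probabilities proportional to the squared row norms. Its basic guarantee is the following.

\begin{theorem}[\cite{SV}, Theorem 2]\label{thm:SV}
If $A$ has full column rank and $Ax=b$, then the RK iterates satisfy $\E\|x_k-x\|^2\le(1-1/R)^k\|x_0-x\|^2$, where $R=\|A\|_F^2/\sigma_{\min}^2$.
\end{theorem}

Measured data rarely give a consistent system. One has $\At=A+E$ and $\bt=b+\epsilon$ in place of $A$ and $b$, and RK is run on
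\begin{equation}\label{eq:system}
\At x\approx\bt .
\end{equation}
With $\at_i^\top$ denoting row $i$ of $\At$, the iteration is
\begin{equation}\label{eq:RK}
x_{k+1}=x_k+\frac{\bt_{i(k)}-\at_{i(k)}^\top x_k}{\|\at_{i(k)}\|^2}\,\at_{i(k)},
\qquad \Prob(i(k)=i)=p_i:=\frac{\|\at_i\|^2}{\|\At\|_F^2}.
\end{equation}
The error now stalls at a positive level, called the \emph{convergence horizon}. For $E=0$, Needell \cite{Needell} bounded this level by $\sqrt R\max_i|\epsilon_i|/\|a_i\|$, and Zouzias and Freris \cite{ZF} lowered the bound to $\|\epsilon\|/\sigma_{\min}$. Bergou, Boucherouite, Dutta, Li and Ma treated $E\ne0$ in \cite{Bergou24}. In \cite{Bergou25} they allowed any starting point and any reference point. Below, $v^r$ and $v^n$ are the components of a vector $v$ in the row space and the null space of $\At$.

\begin{theorem}[\cite{Bergou25}, Theorem 5]\label{thm:source}
Let $\sg_{\min}$ be the least nonzero singular value of $\At$, let $\Rt=\|\At\|_F^2/\sg_{\min}^2$, and let $q=1-1/\Rt$. For all $x_0,x_*\in\R^n$, the iterates \eqref{eq:RK} satisfy
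\[
\E\|x_k-x_0^n-x_*^r\|^2\le q^k\|x_0^r-x_*^r\|^2+\beta_*^2,
\qquad \beta_*:=\frac{\|\At x_*-\bt\|}{\sg_{\min}} .
\]
\end{theorem}

The horizon $\beta_*$ is smallest at $x_*=\xls:=\At^\dagger\bt$, and it remains the benchmark in recent work. Gan and Wu \cite{GanWu} extend the doubly noisy analysis to block and extended methods. Other papers get below the horizon by changing the algorithm, through averaging or decreasing steps \cite{EGW,SR,Whiting}. For RK itself, Theorem~\ref{thm:source} leaves two questions open. It does not say how far $\beta_*$ is from the true error. It also says little about a single run: Markov's inequality gives only the radius $\beta_*/\sqrt\delta$ at confidence $1-\delta$, and no lower bound.

Several earlier results bear on these questions. Wang, Agaskar and Lu \cite{WAL} express the exact mean squared error, and its limit, through $n^2\times n^2$ matrices. Jain et al.\ \cite{Jain} bound the stationary covariance of least squares stochastic gradient descent (SGD) without a condition number. For RK with relaxation parameter $\omega<1$ their bound has the factor $\omega/(1-\omega)$, so it gives nothing for the full step in \eqref{eq:RK}. Anderson et al.\ \cite{Anderson} prove variance and tail bounds for a class of iterations that includes RK on consistent systems. Merad and Ga\"iffas \cite{MG} transfer concentration from the gradient noise of SGD to its invariant law, under step size restrictions that involve the strong convexity constant. We know of no earlier concentration inequality for \eqref{eq:RK} that is free of both the dimension and the condition number.

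We prove such an inequality for every system. Its only parameter is
\[
\gamma=\max_i\frac{|\bt_i-\at_i^\top\xls|}{\|\at_i\|},
\]
the largest distance from $\xls$ to a hyperplane of the system. The contributions are as follows; see also Table~\ref{table}.

\lead{i}{Concentration near a sphere, for arbitrary reference points.}
Theorem~\ref{thm:main} shows that, after the transient, $\|x_k-x_0^n-x_*^r\|=h_*\pm O(\gamma\log(2/\delta))$ with probability $1-\delta$, where $h_*\le\beta_*$. For $x_*=\xls$ the radius is at most $\gamma\sqrt{{\rm rank}(\At)}$, however ill-conditioned $\At$ is. Section~\ref{sec:horizon} also gives a mean square bound that implies Theorem~\ref{thm:source} for every $k$, and the exact worst case of the radius.

\lead{ii}{A convex Poincar\'e inequality for the limit law.}
In Section~\ref{sec:fluct} we prove that $\Var f\le16\gamma^2\,\E\|\nabla f\|^2$ under the limit law, for every convex $f$. This is the main new ingredient. It gives exponential concentration of the error in any norm.

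\lead{iii}{The behavior of a single run.}
In Section~\ref{sec:limit} we bound the fraction of time that a trajectory spends away from the sphere. The examples in Section~\ref{sec:examples} show that the tail bounds are optimal up to numerical constants. They also show that the ball of radius $\beta_*$ need not contain the limit points.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Type of estimate & Setting & Radius & Reference\\
\midrule
upper, in expectation & $E=0$, full rank & $\sqrt R\max_i|\epsilon_i|/\|a_i\|$ & \cite{Needell}\\
upper, in expectation & $E=0$ & $\|\epsilon\|/\sigma_{\min}$ & \cite{ZF}\\
upper, in expectation & any system & $\beta_*$ & \cite{Bergou25}\\
\midrule
two-sided, in expectation & any system & $h_*\le\beta_*$ & Theorems \ref{thm:ms}, \ref{thm:size}\\
two-sided, probability $1-\delta$ & any system & $h_*\pm6\gamma\log(12/\delta)$ & Theorem \ref{thm:main}\\
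\bottomrule
\end{tabular}
\caption{\textbf{Distance from the RK iterates to the reference point as $k\to\infty$.}}
\label{table}
\end{table}

\subsection{Notations}

Zero rows are never sampled, so we assume that $\At$ has none. We also assume that \eqref{eq:system} is inconsistent, so that $\gamma>0$. Let $V={\rm range}(\At^\top)$ and $\rho=\dim V$. The nonzero singular values of $\At$ are $\sg_1\ge\dots\ge\sg_\rho=\sg_{\min}$, with right singular vectors $\widetilde v_1,\dots,\widetilde v_\rho$. Square matrices are regarded as operators on $V$, the symbol $\preceq$ is the semidefinite order, and $t_+=\max\{t,0\}$. Put
\[
\rt=\bt-\At\xls,\qquad u_i=\frac{\at_i}{\|\at_i\|},\qquad \eta_i=\frac{\rt_i}{\|\at_i\|},\qquad P_i=I-u_iu_i^\top .
\]
Thus $\gamma=\max_i|\eta_i|$, and the normal equations $\At^\top\rt=0$ become
\begin{equation}\label{eq:normal}
\sum_ip_i\eta_iu_i=0 .
\end{equation}
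We also use
\[
H=\sum_ip_iu_iu_i^\top=\frac{\At^\top\At}{\|\At\|_F^2},\qquad N=\sum_ip_i\eta_i^2u_iu_i^\top,\qquad \nu^2=\|H^{-1/2}NH^{-1/2}\| .
\]
The last quantity appears in \cite{Jain}. It is the least number with $N\preceq\nu^2H$, so $\nu\le\gamma$. Finally, let
\[
w_k=x_k-x_0^n-\xls,\qquad d=x_*^r-\xls,\qquad z_k=x_k-x_0^n-x_*^r=w_k-d .
\]
These vectors lie in $V$, and \eqref{eq:RK} reads $w_{k+1}=T_{i(k)}w_k$, where $T_ix=P_ix+\eta_iu_i$.

\section{The horizon for arbitrary reference points}\label{sec:horizon}

We begin with the main result.

\begin{theorem}\label{thm:main}
There is a number $h$, depending only on $\At$ and $\bt$, with
\[
\frac{\nu}{\sqrt2}\le h\le\min\Big\{\sqrt\rho\,\nu,\ \frac{\|\rt\|}{\sg_{\min}}\Big\},
\]
for which the following holds. Let $x_0,x_*\in\R^n$ be arbitrary, and set
\begin{equation}\label{eq:hstar}
h_*=\big(h^2+\|x_*^r-\xls\|^2\big)^{1/2},\qquad
\theta_k=q^{k/2}\big(h^2+\|x_0^r-\xls\|^2\big)^{1/2}.
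\end{equation}
Then $h_*\le\beta_*$, and for all $k\ge0$, $t\ge0$ and $s>0$ the iterates \eqref{eq:RK} satisfy
\begin{align}
\Prob\Big(\big|\,\|x_k-x_0^n-x_*^r\|-h_*\big|\ge t\gamma+s\Big)&\le12e^{-t/6}+\frac{\theta_k^2}{s^2},\label{eq:main2}\\
\Prob\Big(\|x_k-x_0^n-x_*^r\|\ge h_*+t\gamma+s\Big)&\le2e^{-t/4}+\frac{\theta_k^2}{s^2}.\label{eq:main1}
\end{align}
\end{theorem}

The condition number enters these probabilities only through the transient $\theta_k$, whose square decays at the rate of Theorem~\ref{thm:source}. In this section we construct $h$ and prove the bounds on $h$ and $h_*$. The tail bounds are proved in Section~\ref{sec:limit}.

We obtain the limit law by composing the maps $T_i$ in reverse order, a standard device for iterated random functions \cite{DF}. Let $j_1,j_2,\dots$ be independent indices with law $(p_i)$. Let $\F_k=\sigma(j_1,\dots,j_k)$, and write $\E_k=\E[\,\cdot\mid\F_k]$. Define $M_0=I$, $S_0=0$ and
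\[
M_k=P_{j_1}\cdots P_{j_k},\qquad g_k=M_{k-1}u_{j_k},\qquad S_k=\sum_{l=1}^k\eta_{j_l}g_l .
\]
Then $\|g_k\|\le1$. Since $P_{j_k}$ is an orthogonal projection, every realization satisfies
\begin{equation}\label{eq:tele}
M_{k-1}M_{k-1}^\top=M_kM_k^\top+g_kg_k^\top .
\end{equation}
This identity is familiar from the theory of the Kaczmarz method in Hilbert space \cite{KM}.

\begin{lemma}\label{lem:limit}
\begin{enumerate}
\item[(a)] $S_k$ converges almost surely and in $L^2$ to a vector $S$ with $\E S=0$ and $\Sigma:=\E SS^\top\preceq\nu^2I$. We write $\mu$ for its law and define $h^2=\tr\Sigma$.
\item[(b)] Let $X_k$ be built from $j_{k+1},j_{k+2},\dots$ as $S$ is built from $j_1,j_2,\dots$. Then $X_k$ has law $\mu$, is independent of $\F_k$, and satisfies
\[
X_{k-1}=T_{j_k}X_k,\qquad S=S_k+M_kX_k .
\]
\item[(c)] There is a stationary ergodic sequence $\{w_k'\}$ with marginal law $\mu$ such that $w_0'$ is independent of $i(0),i(1),\dots$, and
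\[
w'_{k+1}=T_{i(k)}w_k',\qquad \E\|w_k-w_k'\|^2\le\theta_k^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:normal}, $\{S_k\}$ is a martingale. Orthogonality of its increments and \eqref{eq:tele} give
\begin{equation}\label{eq:cov}
\E S_kS_k^\top=\sum_{l=1}^k\E M_{l-1}NM_{l-1}^\top,\qquad
\sum_{l=1}^k\E M_{l-1}HM_{l-1}^\top=\sum_{l=1}^k\E g_lg_l^\top=I-\E M_kM_k^\top .
\end{equation}
Hence $\E S_kS_k^\top\preceq\nu^2I$, and (a) follows from the martingale convergence theorem. Splitting the series that defines $S$ gives (b).

For (c), extend the independent sequence $i(k)$ to all $k\in\mathbb Z$. Build $w_k'$ from $i(k-1),i(k-2),\dots$ as $S$ is built from $j_1,j_2,\dots$. This is a fixed function of the shifts of an i.i.d.\ sequence, so $\{w_k'\}$ is stationary and ergodic. The recursion follows from (b).

Let $G=H-(1-q)I$, which is positive semidefinite. Let $z\in V$ be square integrable and independent of an index $j$ with law $(p_i)$, and let $\zeta_1,\dots,\zeta_m$ be real numbers. Since $P_jz\perp u_j$,
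\begin{equation}\label{eq:onestep}
\E\|P_jz+\zeta_ju_j\|^2=q\,\E\|z\|^2-\E z^\top Gz+\sum_ip_i\zeta_i^2 .
\end{equation}
The difference $w_k-w_k'$ evolves by this rule with $\zeta=0$. Therefore $\E\|w_k-w_k'\|^2\le q^k\E\|w_0-w_0'\|^2=\theta_k^2$.
\end{proof}

The next theorem identifies $h_*$ as the exact horizon. For matrices of full column rank, the existence of the limit and a different formula for it are in \cite{WAL}.

\begin{theorem}\label{thm:ms}
For all $x_0,x_*\in\R^n$ we have $h_*\le\beta_*$ and $\big|(\E\|z_k\|^2)^{1/2}-h_*\big|\le\theta_k$. Moreover,
\begin{equation}\label{eq:ms}
\E\|z_k\|^2\le q^k\|x_0^r-x_*^r\|^2+(1-q^k)\beta_*^2-\Big(\sqrt{(1-q^k)(\beta_*^2-h_*^2)}-\theta_k\Big)_+^2 .
\end{equation}
The right side is at most the bound of Theorem~\ref{thm:source} for every $k$, and it tends to $h_*^2$.
\end{theorem}

\begin{proof}
Let $z_k'=w_k'-d$, so that $\E\|z_k'\|^2=h^2+\|d\|^2=h_*^2$. The two-sided estimate follows from Lemma~\ref{lem:limit}(c) and the triangle inequality in $L^2$.

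Both $z_k$ and $z_k'$ evolve by $z\mapsto P_iz+\zeta_iu_i$, where $\zeta_i=(\bt_i-\at_i^\top x_*)/\|\at_i\|$ and $\sum_ip_i\zeta_i^2=(1-q)\beta_*^2$. Fix $k$, and define a seminorm on random sequences by $[z]^2=\sum_{l=0}^{k-1}q^{k-1-l}\,\E z_l^\top Gz_l$. Iterating \eqref{eq:onestep} for $z$, for $z'$ and for $z-z'$ gives
\[
\E\|z_k\|^2=q^k\|z_0\|^2+(1-q^k)\beta_*^2-[z]^2,\qquad
[z']^2=(1-q^k)(\beta_*^2-h_*^2),\qquad [z-z']^2\le\theta_k^2 .
\]
The second identity with $k=1$ shows that $h_*\le\beta_*$. The inequality $[z]\ge([z']-[z-z'])_+$ gives \eqref{eq:ms}.
\end{proof}

It remains to estimate $h$. Let $\ell_i=p_iu_i^\top H^{-1}u_i$ be the leverage score of row $i$, and define
\[
\bar h^2=\min_{1\le l\le\rho}\bigg\{\frac{\|\rt\|^2}{\sg_l^2}+\nu^2\sum_{j>l}\Big(1-\frac{\sg_j^2}{\sg_l^2}\Big)\bigg\}.
\]

\begin{theorem}\label{thm:size}
Every system satisfies
\[
\frac{\nu^2}2\le\frac12\sum_i\ell_i\eta_i^2\le h^2\le\bar h^2\le\min\Big\{\rho\nu^2,\ \frac{\|\rt\|^2}{\sg_{\min}^2}\Big\}.
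\]
For every system there is another one, with the same nonzero singular values and the same $\|\rt\|$ and $\nu$, for which $h=\bar h$ and $\gamma=\nu$.
\end{theorem}

\begin{proof}
We have $S=P_{j_1}X_1+\eta_{j_1}u_{j_1}$, where $X_1$ is centered and independent of $j_1$. Hence $\Sigma=\sum_ip_iP_i\Sigma P_i+N$, that is,
\begin{equation}\label{eq:lyap}
H\Sigma+\Sigma H=N+\sum_ip_i(u_i^\top\Sigma u_i)\,u_iu_i^\top .
\end{equation}
As in \cite{Jain}, multiply by $H^{-1}$ and take the trace. This gives $2h^2\ge\tr(H^{-1}N)=\sum_i\ell_i\eta_i^2$, and $\tr(H^{-1}N)\ge\nu^2$ by the definition of $\nu$.

The trace of \eqref{eq:lyap} itself gives $\tr(H\Sigma)=\tr N$. In terms of $s_j=\widetilde v_j^\top\Sigma\widetilde v_j\in[0,\nu^2]$, this says that $\sum_j\sg_j^2s_j=\|\rt\|^2$. So, for each $l$,
\begin{equation}\label{eq:fill}
h^2=\sum_js_j=\frac{\|\rt\|^2}{\sg_l^2}+\sum_js_j\Big(1-\frac{\sg_j^2}{\sg_l^2}\Big)
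\le\frac{\|\rt\|^2}{\sg_l^2}+\nu^2\sum_{j>l}\Big(1-\frac{\sg_j^2}{\sg_l^2}\Big).
\end{equation}
Thus $h\le\bar h$. From $\nu^2\le\tr(H^{-1}N)\le\Rt\tr N$ and $\tr N\le\nu^2\tr H$ we get
\begin{equation}\label{eq:range}
\nu^2\sg_{\min}^2\le\|\rt\|^2\le\nu^2\sum_j\sg_j^2 .
\end{equation}
The choice $l=\rho$ gives $\bar h\le\|\rt\|/\sg_{\min}$. The choice $l=1$, together with \eqref{eq:range}, gives $\bar h^2\le\rho\nu^2$.

For the last claim, use \eqref{eq:range} to choose $l$ with $\nu^2\sum_{j>l}\sg_j^2<\|\rt\|^2\le\nu^2\sum_{j\ge l}\sg_j^2$. Put $s_j=0$ for $j<l$ and $s_j=\nu^2$ for $j>l$, and choose $s_l\in(0,\nu^2]$ so that $\sum_j\sg_j^2s_j=\|\rt\|^2$. Then $s_\rho=\nu^2$; when $l=\rho$ this follows from \eqref{eq:range}. Consider the $2\rho$ equations
\[
\frac{\sg_j}{\sqrt2}\,x^{(j)}=\pm\frac{\sg_j}{\sqrt2}\sqrt{s_j},\qquad j=1,\dots,\rho,
\]
in the coordinates $x^{(j)}$ of $x\in\R^\rho$. Their least squares solution is $0$. The singular values, $\|\rt\|$ and $\nu$ have the required values, and $\gamma=\nu$. Once coordinate $j$ has been sampled it equals $\pm\sqrt{s_j}$. Hence $h^2=\sum_js_j$, and \eqref{eq:fill} is an equality.
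\end{proof}

\begin{remark}
Theorem~\ref{thm:size} determines $h$ within a factor $\sqrt{2\rho}$ on every system. In contrast, $\|\rt\|/\sg_{\min}$ can exceed $h$ by an arbitrary factor even when $\rho=2$; see Section~\ref{sec:examples}.
\end{remark}

\section{Analysis of the fluctuations}\label{sec:fluct}

The mean of the error along each singular vector is computed in \cite[Theorem 7]{Bergou25}. We now study the deviations from the mean, first along one direction and then for all convex functions.

\subsection{Along a fixed direction}

By \eqref{eq:tele}, the scalar martingale $\ip v{S_k}$ has quadratic variation at most $\gamma^2\|v\|^2$ on every path. Exponential bounds for such martingales are known \cite{FGL,SVZZ}. We include a short proof of the form we need.

\begin{theorem}\label{thm:dir}
For every unit vector $v\in V$ and every $0\le s<1$,
\[
\E\exp\big(s\ip vS/\gamma\big)\le\frac{e^{-s}}{1-s}.
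\]
For each $s$, the right side cannot be lowered, even among $3\times2$ systems.
\end{theorem}

\begin{proof}
For $0\le t<1$ let $\phi(t)=-t-\log(1-t)=\sum_{l\ge2}t^l/l$. Put $\xi_k=s\eta_{j_k}\ip v{g_k}/\gamma$ and $\lambda_k=s\|M_k^\top v\|$. By \eqref{eq:tele}, $\xi_k^2+\lambda_k^2\le\lambda_{k-1}^2<1$. Hence $|\xi_k|^l+\lambda_k^l\le\lambda_{k-1}^l$ for all $l\ge2$, and
\[
\xi_k-\log(1+\xi_k)\le\phi(|\xi_k|)\le\phi(\lambda_{k-1})-\phi(\lambda_k).
\]
Summing and exponentiating gives $\exp(s\ip v{S_k}/\gamma)\le e^{\phi(s)}\prod_{l\le k}(1+\xi_l)$. The product has mean one because $\E_{l-1}\xi_l=0$. Fatou's lemma gives the bound. Its optimality is shown in Section~\ref{sec:examples}(\emph{ii}).
\end{proof}

\subsection{For convex functions}

Bounds in each direction do not imply that $\|S\|$ concentrates. For example, a standard Gaussian vector multiplied by an independent fair $0$--$1$ variable has light tails in every direction, but its norm has variance of order $\rho$. The next theorem rules out such behavior for RK. For a convex $f$, the symbol $\nabla f$ stands for any Borel choice of subgradients.

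\begin{theorem}\label{thm:poincare}
For every system and every convex $f:V\to\R$ with $\E\|\nabla f(S)\|^2<\infty$,
\[
\Var f(S)\le16\gamma^2\,\E\|\nabla f(S)\|^2 .
\]
The number $16$ cannot be replaced by a number smaller than $4$.
\end{theorem}

\begin{proof}
Let $Y=\nabla f(S)$. Convexity gives $\ip{\nabla f(0)}S\le f(S)-f(0)\le\ip YS$, so $f(S)$ is integrable. Define
\[
F_k=\E_kf(S),\qquad y_k=\E_kY,\qquad C_k=\E_k[YX_k^\top],
\]
and let $D_k=F_k-F_{k-1}$ and $\Delta_k=y_k-y_{k-1}$. Each of these takes finitely many values. The martingale $F_k$ converges to $f(S)$, so $\Var f(S)=\sum_{k\ge1}\E D_k^2$ whenever the sum is finite. Also $y_k\to Y$ in $L^2$, and
\begin{equation}\label{eq:sum0}
\sum_{k\ge1}\E\|\Delta_k\|^2\le\E\|Y\|^2 .
\end{equation}
We bound $|D_k|$ by three terms whose second moments telescope. When $k$ is fixed, we write $u,\eta,P$ for $u_{j_k},\eta_{j_k},P_{j_k}$.

\smallskip\noindent\emph{Step 1: bounding the increments.}
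Let $\Phi_k(x)=S_k+M_kx$. By Lemma~\ref{lem:limit}(b),
\[
F_k=\int f(\Phi_k(x))\,d\mu(x),\quad y_k=\int\nabla f(\Phi_k(x))\,d\mu(x),\quad C_k=\int\nabla f(\Phi_k(x))\,x^\top d\mu(x).
\]
We have $\Phi_k(x)-\Phi_{k-1}(x)=(\eta-\ip ux)g_k$. Apply the inequalities
\[
\ip{\nabla f(a)}{a'-a}\le f(a')-f(a)\le\ip{\nabla f(a')}{a'-a}
\]
with $a=\Phi_{k-1}(x)$ and $a'=\Phi_k(x)$, and integrate in $x$. The result is
\[
\ip{g_k}{\eta y_{k-1}-C_{k-1}u}\le D_k\le\ip{g_k}{\eta y_k-C_ku}.
\]
On the left, write $\eta y_{k-1}-C_{k-1}u=\eta y_k-2\eta\Delta_k+(\eta\Delta_k-C_{k-1}u)$. Since $\|g_k\|\le1$ and $|\eta|\le\gamma$, we obtain
\begin{equation}\label{eq:three}
|D_k|\le\gamma|\ip{g_k}{y_k}|+2\gamma\|\Delta_k\|+Q_k,
\qquad Q_k:=\big(\|\eta\Delta_k-C_{k-1}u\|^2+\|C_ku\|^2\big)^{1/2}.
\end{equation}

\smallskip\noindent\emph{Step 2: the first term.}
By \eqref{eq:tele}, $\ip{g_k}{y_k}^2=\|M_{k-1}^\top y_k\|^2-\|M_k^\top y_k\|^2$. The contraction $M_{k-1}$ is $\F_{k-1}$-measurable and $\E_{k-1}\Delta_k=0$, so
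\[
\E\|M_{k-1}^\top y_k\|^2\le\E\|M_{k-1}^\top y_{k-1}\|^2+\E\|\Delta_k\|^2 .
\]
Summing over $k$ gives
\begin{equation}\label{eq:sum1}
\sum_{k\ge1}\E\ip{g_k}{y_k}^2\le\|y_0\|^2+\sum_{k\ge1}\E\|\Delta_k\|^2=\E\|Y\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: the last term.}
Since $X_{k-1}=PX_k+\eta u$, we have $C_{k-1}=\E_{k-1}[C_kP+\eta y_ku^\top]$. By \eqref{eq:normal}, $\E_{k-1}[\eta y_{k-1}u^\top]=0$. Hence
\[
C_{k-1}=\E_{k-1}B_k,\qquad B_k:=C_kP+\eta\Delta_ku^\top .
\]
We evaluate the Frobenius norm of $B_k$ in two ways. First, $B_ku=\eta\Delta_k$ and $B_kP=C_kP$, so
\[
\|B_k\|_F^2=\eta^2\|\Delta_k\|^2+\|C_k\|_F^2-\|C_ku\|^2 .
\]
Second, $C_{k-1}$ is the conditional mean of $B_k$, and $\|B_k-C_{k-1}\|_F\ge\|(B_k-C_{k-1})u\|$, so
\[
\E\|B_k\|_F^2=\E\|C_{k-1}\|_F^2+\E\|B_k-C_{k-1}\|_F^2\ge\E\|C_{k-1}\|_F^2+\E\|\eta\Delta_k-C_{k-1}u\|^2 .
\]
Comparing the two gives
\begin{equation}\label{eq:Q}
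\E Q_k^2\le\gamma^2\E\|\Delta_k\|^2+\E\|C_k\|_F^2-\E\|C_{k-1}\|_F^2 .
\end{equation}

We claim that $\E\|C_k\|_F^2\to0$. Given $\F_k$, the vector $X_k$ is centered and has covariance $\Sigma\preceq\gamma^2I$. For unit vectors $v,v'\in V$, the Cauchy--Schwarz inequality therefore gives
\[
v^\top C_kv'=\E_k\big[\ip v{Y-y_k}\ip{v'}{X_k}\big]\le\gamma\big(\E_k\ip v{Y-y_k}^2\big)^{1/2}.
\]
Maximize over $v'$, square, and sum over $v$ in an orthonormal basis. This yields $\E\|C_k\|_F^2\le\gamma^2\E\|Y-y_k\|^2$, which tends to zero. Summing \eqref{eq:Q} and using \eqref{eq:sum0}, we conclude that
\begin{equation}\label{eq:sum2}
\sum_{k\ge1}\E Q_k^2\le\gamma^2\E\|Y\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.}
Apply Minkowski's inequality to \eqref{eq:three}, and use \eqref{eq:sum1}, \eqref{eq:sum0} and \eqref{eq:sum2}:
\[
\Big(\sum_{k\ge1}\E D_k^2\Big)^{1/2}\le(\gamma+2\gamma+\gamma)\big(\E\|Y\|^2\big)^{1/2}.
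\]
This is the stated inequality. The lower bound $4$ is proved in Section~\ref{sec:examples}(\emph{ii}).
\end{proof}

\begin{remark}
Convexity cannot be dropped. For the system built in the proof of Theorem~\ref{thm:size}, $\mu$ has finite support with at least two points. A smooth function can be nonconstant on this support and have zero gradient there.
\end{remark}

Two classical arguments turn Theorem~\ref{thm:poincare} into tail bounds. For the upper tail we iterate the Poincar\'e inequality as in \cite{BL}. For the lower tail we use the stopping times from the proof of the John--Nirenberg inequality for martingales \cite{Garsia}.

\begin{corollary}\label{cor:tails}
If $f:V\to\R$ is convex and $1$-Lipschitz, then $\Var f(S)\le16\gamma^2$, and for all $t\ge0$,
\[
\Prob\big(f(S)\ge\E f(S)+t\gamma\big)\le2e^{-t/4},\qquad
\Prob\big(f(S)\le\E f(S)-t\gamma\big)\le5e^{-t/6}.
\]
\end{corollary}

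\begin{proof}
The variance bound holds because $\|\nabla f\|\le1$. After rescaling and subtracting a constant, we may assume that $\gamma=1$ and $\E f(S)=0$.

Let $\Lambda(s)=\E e^{sf(S)}$. We have $\|S\|\le2\max_v\ip vS$, where $v$ runs over a finite $\frac12$-net of the unit sphere of $V$. So Theorem~\ref{thm:dir} shows that $\Lambda(s)$ is finite for $|s|<1/2$. In particular $\Lambda(s)=1+O(s^2)$ near zero. For $0<s<1/2$, Theorem~\ref{thm:poincare} applied to the convex function $e^{sf/2}$ gives
\[
\Lambda(s)-\Lambda(s/2)^2\le4s^2\Lambda(s).
\]
Use this at $s=2^{-j}/4$ for $j=0,\dots,J-1$, and note that $1-4^{-j}/4\ge(3/4)^{4^{-j}}$. We obtain
\[
\Lambda(1/4)\le(4/3)^{\sum_{j<J}2^{-j}}\,\Lambda(2^{-J}/4)^{2^J}\longrightarrow16/9\qquad(J\to\infty).
\]
Markov's inequality gives the upper tail.

For the lower tail, let $F_k=\E_kf(S)$, so that $F_0=0$. The formulas in Step 1 above give
\[
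|F_k-F_{k-1}|\le\int|\eta_{j_k}-\ip{u_{j_k}}x|\,d\mu(x)\le\big(\eta_{j_k}^2+u_{j_k}^\top\Sigma u_{j_k}\big)^{1/2}\le\sqrt2 .
\]
Given $\F_l$, the variable $f(S)=f(S_l+M_lX_l)$ is a convex $1$-Lipschitz function of $X_l$. Its conditional variance is therefore at most $16$. Doob's maximal inequality for the submartingale $(F_l-F_k+2)^2$, $k\ge l$, gives
\[
\Prob\big(F_k\le F_l-8\text{ for some }k>l\mid\F_l\big)\le\frac{16+4}{100}=\frac15 .
\]
Let $\tau_0=0$, and let $\tau_{j+1}$ be the first $k>\tau_j$ with $F_k\le F_{\tau_j}-8$, or $\infty$ if there is none. Conditioning on the value of $\tau_j$ and using induction, we get $\Prob(\tau_j<\infty)\le5^{-j}$. Each completed stage lowers $F_k$ by less than $c:=8+\sqrt2$. A stage that is never completed lowers it by at most $8$, also in the limit. Hence $f(S)\le-jc$ forces $\tau_j<\infty$. It follows that $\Prob(f(S)\le-t)\le5^{-\lfloor t/c\rfloor}\le5e^{-t/6}$, because $(\log5)/c>1/6$.
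\end{proof}

\section{Locating the RK iterates and their limit points}\label{sec:limit}

We first complete the proof of the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds on $h$ and $h_*$ are contained in Theorems~\ref{thm:ms} and~\ref{thm:size}. The function $f(x)=\|x-d\|$ is convex and $1$-Lipschitz, and $\E f(S)^2=h_*^2$. Since $\Var f(S)\le16\gamma^2$, we have $h_*-4\gamma\le\E f(S)\le h_*$. Corollary~\ref{cor:tails} now gives
\begin{equation}\label{eq:stat}
\Prob\big(\|S-d\|\ge h_*+t\gamma\big)\le2e^{-t/4},\qquad
\Prob\big(\|S-d\|\le h_*-t\gamma\big)\le5e^{-(t-4)/6}\le10e^{-t/6},
\end{equation}
where the second bound is trivial for $t<4$. By Lemma~\ref{lem:limit}(c), $\|w_k'-d\|$ has the law of $\|S-d\|$. It differs from $\|z_k\|$ by at most $\|w_k-w_k'\|$, and $\Prob(\|w_k-w_k'\|\ge s)\le\theta_k^2/s^2$. A union bound gives \eqref{eq:main2} and \eqref{eq:main1}.
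\end{proof}

Next we pass from a fixed iteration to a whole trajectory. Part (b) below is a standard type of statement for random iteration (compare \cite{DF,Lesniak}). We need it for the first example of Section~\ref{sec:examples}.

\begin{corollary}\label{cor:path}
For every $x_0$, the following statements hold almost surely.
\begin{enumerate}
\item[(a)] For all $x_*\in\R^n$ and $t\ge0$,
\[
\limsup_{K\to\infty}\frac1K\,\#\Big\{k<K:\ \big|\,\|x_k-x_0^n-x_*^r\|-h_*\big|\ge t\gamma\Big\}\le12e^{-t/6}.
\]
\item[(b)] The set of limit points of $\{x_k\}$ is $x_0^n+\xls+\supp\mu$. It contains every point of $x_0^n+V$ that solves $\rho$ equations of \eqref{eq:system} with linearly independent rows.
\end{enumerate}
\end{corollary}

\begin{proof}
By Birkhoff's ergodic theorem, the empirical measures of $\{w_k'\}$ converge weakly to $\mu$ almost surely. Since $\sum_k\theta_k^2<\infty$, we also have $w_k-w_k'\to0$ almost surely. So the empirical measures of $\{w_k\}$ converge weakly to $\mu$. The portmanteau theorem for closed sets and \eqref{eq:stat} give (a).

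The same theorem for open sets shows that $\{w_k\}$ visits every neighborhood of every point of $\supp\mu$ infinitely often. Conversely, almost surely all $w_k'$ lie in the closed set $\supp\mu$, so all limit points of $\{w_k\}$ lie there too. Finally, $S=T_{j_1}X_1$ implies that each $T_i$ maps $\supp\mu$ into itself. Start at a point of $\supp\mu$ and cycle through $\rho$ independent rows. By Kaczmarz's theorem for nonsingular square systems \cite{Kaczmarz}, applied in $V$, this sequence converges to the common fixed point of these $\rho$ maps. That point therefore belongs to $\supp\mu$.
\end{proof}

\begin{remark}
When the rows have equal norms, the scale $\gamma$ is correct up to a logarithm on each individual system. Let $K_P$ be the least number such that Theorem~\ref{thm:poincare} holds for a given system with $K_P^2$ in place of $16\gamma^2$. Every sequence of projections onto finitely many affine subspaces of $\R^n$ is bounded \cite{Meshulam}, so $S$ is bounded by Corollary~\ref{cor:path}(b). The upper tail argument of Corollary~\ref{cor:tails} then gives $\Prob(\ip vS\ge t)\le2e^{-t/K_P}$ for every unit vector $v$. But $\ip{u_i}S=\eta_i$ whenever $j_1=i$, so $K_P\ge|\eta_i|/\log(2/p_i)$. For $p_i=1/m$ we conclude that
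\[
\frac{\gamma}{\log(2m)}\le K_P\le4\gamma .
\]
\end{remark}

\section{Examples}\label{sec:examples}

The examples in this section are computed analytically. The first two use the system
\begin{equation}\label{eq:triangle}
\At=\begin{pmatrix}\delta&\alpha\\ \delta&-\alpha\\ -\sqrt{2\delta}&0\end{pmatrix},\qquad
\bt=\begin{pmatrix}1\\1\\ \sqrt{2\delta}\end{pmatrix},\qquad
\alpha=\sqrt{1-\delta^2},\quad0<\delta\le\tfrac12 .
\end{equation}
Its three lines form a long isosceles triangle circumscribed about the unit circle. We have $\At^\top\bt=0$, so $\xls=0$, every $\eta_i$ equals $1$, and $\gamma=\nu=1$.

\lead{i}{Comparing the radii.}
Here $\|\rt\|^2=2(1+\delta)$ and $\sg_{\min}^2=2\delta(1+\delta)$. The smallest horizon that Theorem~\ref{thm:source} provides is therefore $\delta^{-1/2}$. On the other hand, $N=H$, and $\E M_kM_k^\top\to0$ by \eqref{eq:onestep} with $\zeta=0$. So \eqref{eq:cov} gives $\Sigma=I$, and $h=\sqrt2$ for every $\delta$.

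By Corollary~\ref{cor:path}(b), the apex $(1/\delta,0)$ is almost surely a limit point. It lies outside the ball of radius $\delta^{-1/2}$ about $\xls$. Thus the inclusion of the limit points in the horizon balls, stated in \cite[Section 4]{Bergou25}, does not hold path by path; those balls control the error only in mean square.

For $\delta=10^{-8}$, Theorem~\ref{thm:source} gives the radius $10^4$, and there is a limit point at distance $10^8$. Yet by \eqref{eq:stat} the limit law puts more than $99\%$ of its mass within distance $23$ of the origin.

\lead{ii}{Sharpness of the fluctuation bounds.}
Let $v_0=(1,0)^\top$, and let $Z$ be an exponential random variable with mean one. We claim that for the system \eqref{eq:triangle},
\begin{equation}\label{eq:explimit}
\ip{v_0}S\longrightarrow Z-1\quad\text{in law as }\delta\to0 .
\end{equation}
Put $v_k=M_k^\top v_0=P_{j_k}v_{k-1}$, so that $\ip{v_0}{g_k}=\ip{v_{k-1}}{u_{j_k}}$. Let $t_1=(\alpha,-\delta)^\top$, $t_2=(\alpha,\delta)^\top$ and $\kappa=1-2\delta^2$. For $\{i,i'\}=\{1,2\}$, direct calculation gives
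\[
P_iv_0=\alpha t_i,\qquad\ip{t_i}{u_i}=0,\qquad\ip{t_i}{u_{i'}}=2\alpha\delta,\qquad P_{i'}t_i=\kappa t_{i'} .
\]
Let $\tau$ be the first $k$ with $j_k=3$, and let $J$ be the number of changes of index in $j_1,\dots,j_{\tau-1}$. On the event $\tau\ge2$, summing the first $\tau$ terms of the series gives
\[
\ip{v_0}S=\delta+\alpha^2\,\frac{1-\kappa^J}{\delta}-\alpha^2\kappa^J+\ip{v_\tau}{X_\tau},\qquad\|v_\tau\|\le\delta .
\]
The time $\tau$ is geometric with parameter $p_3=\delta/(1+\delta)$. Given $\tau\ge2$, the count $J$ is binomial with parameters $\tau-2$ and $1/2$. Hence $\Prob(\tau\ge2)\to1$ and $2\delta J\to Z$ in law. It follows that $\kappa^J\to1$ in probability, and that $(1-\kappa^J)/\delta=2\delta J+O(\delta^3J^2)$ tends to $Z$ in law. The vector $X_\tau$ has law $\mu$, with $\E\|X_\tau\|^2=2$, so the last term tends to zero in probability. This proves \eqref{eq:explimit}.

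The inequality of Theorem~\ref{thm:dir} supplies uniform integrability, so
\[
\E e^{s\ip{v_0}S}\longrightarrow\E e^{s(Z-1)}=\frac{e^{-s}}{1-s}\qquad(0\le s<1).
\]
This proves that Theorem~\ref{thm:dir} is optimal. Next, take $f(x)=e^{s\ip{v_0}x}$ with $0<s<1/2$. Then
\[
\frac{\Var f(S)}{\E\|\nabla f(S)\|^2}\longrightarrow\frac{(1-2s)^{-1}-(1-s)^{-2}}{s^2(1-2s)^{-1}}=\frac1{(1-s)^2},
\]
which approaches $4$ as $s\to1/2$. This proves the last claim of Theorem~\ref{thm:poincare}.

Finally, \eqref{eq:explimit} gives $\liminf_{\delta\to0}\Prob(\|S\|>h+t\gamma)\ge e^{-t-1-\sqrt2}$. So the first term on the right of \eqref{eq:main2} or \eqref{eq:main1} cannot be replaced by $Ce^{-ct}$ with universal constants $C$ and $c>1$. In particular, no universal sub-Gaussian bound holds at the scale $\gamma$. We do not determine the best Poincar\'e constant in $[4,16]$, or the best exponent for \eqref{eq:main1} in $[1/4,1]$.

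\lead{iii}{White noise.}
The gain over Theorem~\ref{thm:source} also occurs for typical noise. Let $E=0$, let $A$ have unit rows, and let $Ax=b$ be consistent. Take $x_*=A^\dagger b$, and let $\epsilon$ have independent $\mathcal N(0,s^2)$ entries. Then $\eta_i$ is centered Gaussian with variance $s^2(1-\ell_i)$, and $d=-A^\dagger\epsilon$. Averaging \eqref{eq:cov} over the noise, and using the usual bound for a maximum of Gaussian variables, gives
\[
(1-\max_i\ell_i)\,\rho s^2\le\E_\epsilon h^2\le\rho s^2,\qquad\E_\epsilon\gamma\le s\sqrt{2\log(2m)} .
\]
When the leverage scores are small, the sphere about $\xls$ therefore has root mean square radius close to $s\sqrt\rho$, while the fluctuations around it are $O(s\sqrt{\log m})$. For the distance to the noiseless solution, $\|A^\dagger\|_F^2\le\rho R/m$ gives
\[
\E_\epsilon h_*^2\le\Big(\frac\rho R+\frac\rho m\Big)Rs^2,\qquad\text{whereas}\qquad\E_\epsilon\beta_*^2=Rs^2 .
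\]
So, on average over the noise, the exact horizon is far below that of Theorem~\ref{thm:source} for every such matrix with $m\gg\rho$ and $R\gg\rho$.

\end{document}
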